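# WHEN DOES UNIFIED DUALITY WITH SUPPORT FUNCTIONS FORCE CONE-CONVEXITY?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider vector optimization problems over cones with continuously differentiable data in at least two variables. Support functions enter along fixed directions whose sum is interior to the cone. We characterize the data for which the unified dual satisfies weak duality for every choice of the compact convex sets, and decide when this forces cone-convexity. The answer depends on one integer $d$, the generic dimension of a fibre of the dual cone through an extreme ray. Convexity is forced on the objective exactly when $d\le1$, and on the constraint exactly when the corresponding integer is $0$. We obtain a sharp bound on the remaining concavity of the objective, and compute the least number of support functions that forces convexity for every product of orthants, second-order cones and real semidefinite cones.

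## 1. Introduction

Duality theorems of Wolfe and Mond–Weir type are usually proved under convexity or one of its generalizations. When the problem contains support functions, a single convexity hypothesis on the smooth data gives duality for all compact convex sets at once. Schechter [10] proved a theorem of this kind for scalar programs. Husain *et al.* [7] treated multiobjective programs with a separate support function in each component. Suneja and Louhan [15] passed to arbitrary ordering cones $K\subseteq\mathbb R^m$ and $Q\subseteq\mathbb R^p$, and combined the two duals into a unified one. Their objective $f(x)+s(x|C)k$ and constraint $g(x)+s(x|D)q$ each carry only one support function, acting along a fixed vector.

This suggests a question. *If weak duality holds for all $C$ and $D$, must $f$ and $g$ be cone-convex? If not, how many support functions are needed before they must?*

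Two lines of earlier work are close to this question. Crouzeix [8] showed that a scalar function is convex if all its linear perturbations are quasiconvex. Khanh and Lassonde [12] showed that, under a mild boundary condition, the multiples of one linear form suffice. Kuroiwa *et al.* [5] extended Crouzeix's theorem to vector-valued functions, using all linear operators as perturbations. In the second line, Martin [4] characterized weak duality for a scalar program by an invexity condition, and Osuna-Gómez *et al.* [14] similarly characterized the multiobjective programs whose critical points are weak minima. The invexity results concern one fixed problem and do not lead to convexity. The perturbation results allow every direction in the range space, whereas here only a prescribed subspace is available.

We answer the question for all closed convex pointed cones with nonempty interior and any number of support functions. We assume that there are at least two variables and that the directions add up to interior points of the cones. Section 3 characterizes the data for which weak duality always holds. Section 4 contains the main result, an exact geometric criterion for these data to be cone-convex. Section 5 draws the following consequences.

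- With one support function, convexity of $f$ is forced exactly when $m\le2$, and that of $g$ exactly when $p=1$.
- With one support function and $m\ge3$, some nonzero scalarization of $f$ must be convex exactly when the base of the dual cone determined by $k$ is centrally symmetric.
- Three suitably directed support functions force convexity for every orthant. For the objective, the least number is $m-1$ for the second-order cone in $\mathbb R^m$, but only $N+1$ for the cone of $N\times N$ positive semidefinite matrices, $N\ge3$.

## 2. Notations and definitions

Let $K\subseteq\mathbb R^m$ and $Q\subseteq\mathbb R^p$ be closed convex pointed cones with nonempty interiors and positive dual cones $K^+$ and $Q^+$. The functions $f:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are always continuously differentiable, with Jacobians $\nabla f$ and $\nabla g$. We write $s(x|C)=\max_{z\in C}x^Tz$, and $|\cdot|$ for the Euclidean norm.

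Fix $k^1,\dots,k^r\in K$ and $q^1,\dots,q^l\in Q$. Throughout we assume
$$k:=\sum_i k^i\in\operatorname{int}K,\qquad q:=\sum_j q^j\in\operatorname{int}Q .$$
Put $E=\operatorname{span}\{k^i\}$, $F=\operatorname{span}\{q^j\}$ and
$$B=\{\lambda\in K^+:\lambda^Tk=1\},\qquad A=\{\mu\in Q^+:\mu^Tq=1\}.$$
The set $B$ is compact and convex, and $y\in\operatorname{int}K$ if and only if $\lambda^Ty>0$ for all $\lambda\in B$.

The function $f$ is *$K$-convex* if $\lambda^Tf$ is convex for all $\lambda\in B$. It suffices to check this on a dense subset of the set $\operatorname{ext}B$ of extreme points. As in [13, 15], $f$ is *$K$-pseudoconvex at $u$* if, for all $x$,
$$-\nabla f(u)(x-u)\notin\operatorname{int}K\ \Longrightarrow\ f(u)-f(x)\notin\operatorname{int}K .$$

**Definition 2.1.** The *fibre* through $\lambda\in B$ is $B_\lambda=K^+\cap(\lambda+E^\perp)$. We denote by $d(K,E)$ the least integer $d\ge 0$ such that
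$$\{\lambda\in\operatorname{ext}B:\dim B_\lambda\le d\}\quad\text{is dense in }\operatorname{ext}B .$$
The fibres $A_\mu=Q^+\cap(\mu+F^\perp)$ and the integer $d(Q,F)$ are defined in the same way.

Since $k\in E$, the fibres partition $B$ into compact convex sets. Rescaling along rays shows that $d(K,E)$ does not depend on the choice of $k$ in $E\cap\operatorname{int}K$.

**Definition 2.2.** We call $f$ an *admissible objective* if
$$s\big(f(x)-f(u)\,\big|\,B_\lambda\big)\ge\lambda^T\nabla f(u)(x-u)\qquad\text{for all }x,u\in\mathbb R^n,\ \lambda\in B.\tag{2.1}$$
We call $g$ an *admissible constraint* if
$$s\big(g(x)\,\big|\,A_\mu\big)\ge\mu^T\big[g(u)+\nabla g(u)(x-u)\big]\qquad\text{for all }x,u\in\mathbb R^n,\ \mu\in A.\tag{2.2}$$

Cone-convex functions are admissible, but the converse can fail.

**Example 2.3.** Let $K=\mathbb R^3_+$, $r=1$, $k=(1,1,1)^T$ and $f(x)=(x_1,-x_1,\sin x_1)^T$. The left side of (2.1) equals $|x_1-u_1|$, and the right side is no larger. So $f$ is admissible without being $K$-convex.

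**Lemma 2.4.** *Let $\lambda\in B$, $a\in\mathbb R^m$ and $s(a|B_\lambda)<\gamma$. Then there is $e\in E$ with $\lambda^Te=\gamma$ and $e-a\in\operatorname{int}K$.*

*Proof.* Otherwise the affine set $H=\gamma k+(E\cap\lambda^\perp)$ misses $a+\operatorname{int}K$. By separation there is $\beta\ne0$ with $\beta^Te\le\beta^T(a+y)$ for all $e\in H$ and $y\in K$. Then $\beta\in K^+$, so we may take $\beta\in B$. Being bounded above on $H$, $\beta$ vanishes on $E\cap\lambda^\perp$. It also agrees with $\lambda$ at $k$, so $\beta\in B_\lambda$. Taking $e=\gamma k$ and $y=0$ gives $\gamma\le\beta^Ta$, a contradiction. □

## 3. Unified duality

Consider the problem

$$\text{(NVP)}\qquad K\text{-Minimize }\ \Phi(x)=f(x)+\sum_{i=1}^r s(x|C_i)k^i$$
$$\text{subject to }\ \Psi(x)=g(x)+\sum_{j=1}^l s(x|D_j)q^j\in-Q,$$

where $C_i,D_j\subseteq\mathbb R^n$ are nonempty compact convex sets. A feasible $\bar x$ is a *weak minimum* if $\Phi(\bar x)-\Phi(x)\notin\operatorname{int}K$ for all feasible $x$. Weak maxima are defined symmetrically.

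For $z_i\in C_i$ and $w_j\in D_j$ write $Z=\sum_i k^iz_i^T$ and $W=\sum_j q^jw_j^T$. For fixed $\delta\in\{0,1\}$ the unified dual is

$$\text{(UD)}\qquad K\text{-Maximize }\ \Theta=f(u)+Zu+\delta\,\mu^T[g(u)+Wu]\,k$$

subject to $\lambda\in K^+\setminus\{0\}$, $\mu\in Q^+$, $z_i\in C_i$, $w_j\in D_j$ and
$$\lambda^T(\nabla f(u)+Z)+\mu^T(\nabla g(u)+W)=0,$$
$$(1-\delta)\,\mu^T[g(u)+Wu]\ge0,\qquad \delta\,\lambda^Tk=\delta .$$

When $\delta=0$ we can rescale $(\lambda,\mu)$, so we always take $\lambda\in B$. We say that $(f,g)$ satisfies *universal weak duality* if $\Theta-\Phi(x)\notin\operatorname{int}K$ for every choice of the sets $C_i,D_j$ and all feasible points of the two problems.

**Remark 3.1.**

(i) For $r=l=1$ these are the problems of [15]. For orthants with the unit vectors as directions, (NVP) is the problem of [7].

(ii) In [15], $q$ may lie on the boundary of $Q$. In that case some $\mu\in Q^+\setminus\{0\}$ vanishes on $F$. Any $g$ with $\mu^Tg>0$ then makes (NVP) infeasible for all $D_j$, so weak duality says nothing about $f$. This is why we assume $q\in\operatorname{int}Q$.

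We first relate admissibility to the pseudoconvexity hypothesis of [15].

**Theorem 3.2.** *The following are equivalent.*

*(a) $f$ is an admissible objective.*

*(b) For every linear $Z:\mathbb R^n\to E$, the function $f+Z$ is $K$-pseudoconvex at every point.*

*(c) If $Z:\mathbb R^n\to E$ is linear, $\lambda\in B$ and $\lambda^T(\nabla f(u)+Z)=0$, then $u$ is a weak minimum of $f+Z$ on $\mathbb R^n$.*

*Proof.* Assume (a), and let $-(\nabla f(u)+Z)(x-u)\notin\operatorname{int}K$. Then $\lambda^T(\nabla f(u)+Z)(x-u)\ge0$ for some $\lambda\in B$. Let $\beta\in B_\lambda$ attain the left side of (2.1). Since $\beta^TZ=\lambda^TZ$, we get $\beta^T[f(x)+Zx-f(u)-Zu]\ge0$. This proves (b). Clearly (b) implies (c).

Suppose (2.1) fails at $x,u,\lambda$, so that $x\ne u$. Put $\gamma=\lambda^T\nabla f(u)(x-u)$. Lemma 2.4 gives $e\in E$ with $\lambda^Te=\gamma$ and $e-f(x)+f(u)\in\operatorname{int}K$. Let
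$$Z=-k\lambda^T\nabla f(u)-(e-\gamma k)\frac{(x-u)^T}{|x-u|^2}.$$
Then $\lambda^T(\nabla f(u)+Z)=0$ and $Z(x-u)=-e$. Hence $f(u)+Zu-f(x)-Zx\in\operatorname{int}K$, and (c) fails. □

**Theorem 3.3 (Weak Duality).** *Let $\delta\in\{0,1\}$. If $f$ is an admissible objective and $g$ is an admissible constraint, then $(f,g)$ satisfies universal weak duality. For $n\ge2$ the converse holds.*

*Proof.* Let $f$ and $g$ be admissible. For all $x$ we have $\Phi(x)-f(x)-Zx\in K$ and $\Psi(x)-g(x)-Wx\in Q$. By (2.2), for any $x$, $u$ and $\mu\in A$ there is $\nu\in A_\mu$ with
$$\mu^T\big[g(u)+Wu+(\nabla g(u)+W)(x-u)\big]\le\nu^T[g(x)+Wx]\le\nu^T\Psi(x).\tag{3.1}$$
If $x$ is feasible, the left side is therefore nonpositive for every $\mu\in Q^+$.

Take feasible points of both problems, and let $\beta\in B_\lambda$ attain the left side of (2.1). Then
$$\begin{aligned}\beta^T[\Phi(x)-f(u)-Zu]&\ge\lambda^T(\nabla f(u)+Z)(x-u)=-\mu^T(\nabla g(u)+W)(x-u)\\&\ge\mu^T[g(u)+Wu]\ge\delta\,\mu^T[g(u)+Wu].\end{aligned}$$
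Thus $\beta^T(\Theta-\Phi(x))\le0$, which gives weak duality.

For the converse we use only singletons $C_i,D_j$. These realize all linear maps $Z:\mathbb R^n\to E$ and $W:\mathbb R^n\to F$, with $\Phi=f+Z$ and $\Psi=g+W$.

Let $Z,\lambda,u$ be as in Theorem 3.2(c), and let $x\neq0$. Choose $W$ with $Wx=-tq$, where $t$ is so large that $x$ is feasible, and take $\mu=0$. Weak duality gives $f(u)+Zu-f(x)-Zx\notin\operatorname{int}K$. By continuity this also holds at $x=0$. So $f$ is admissible.

Suppose (2.2) fails at $x,u,\mu$. Since $n\ge2$, by continuity we may assume that $x$ and $u$ are linearly independent. Choose $\gamma$ and $\eta>0$ with
$$s(g(x)|A_\mu)<\gamma,\qquad\gamma+\eta=\mu^T[g(u)+\nabla g(u)(x-u)].$$
Lemma 2.4, applied to $Q$, gives $e\in F$ with $\mu^Te=\gamma$ and $e-g(x)\in\operatorname{int}Q$. Choose $W$ with $Wx=-e$ and $Wu=-(\mu^Tg(u))q$. Then $x$ is feasible, and
$$\mu^T[g(u)+Wu]=0,\qquad\mu^T(\nabla g(u)+W)(x-u)=\eta .$$
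For $\lambda\in B$ and $t>0$ put $Z=-k[\lambda^T\nabla f(u)+t\mu^T(\nabla g(u)+W)]$. With the multipliers $(\lambda,t\mu)$ this gives a feasible point of (UD), at which
$$\Theta-\Phi(x)=f(u)-f(x)+\big[\lambda^T\nabla f(u)(x-u)+t\eta\big]k .$$
For large $t$ this vector lies in $\operatorname{int}K$, a contradiction. □

In particular, for $n\ge2$ the Wolfe dual and the Mond–Weir dual satisfy universal weak duality for the same data. These data also satisfy strong duality.

**Theorem 3.4 (Strong Duality).** *Let $f$ and $g$ be admissible, and suppose $\Psi(x^*)\in-\operatorname{int}Q$ for some $x^*$. If $\bar x$ is a weak minimum of (NVP), then (UD) has a weak maximum with $u=\bar x$ and value $\Phi(\bar x)$.*

*Proof.* The Fritz John theorem for locally Lipschitz data ([1]; see [15, Lemma 3.3]) gives a nonzero pair $(\lambda,\mu)\in K^+\times Q^+$ such that $\mu^T\Psi(\bar x)=0$ and $0$ lies in the Clarke subdifferential of $\lambda^T\Phi+\mu^T\Psi$ at $\bar x$. By the sum rule, the first constraint of (UD) holds at $u=\bar x$ for some $z_i\in\partial s(\bar x|C_i)$ and $w_j\in\partial s(\bar x|D_j)$. For these, $f(\bar x)+Z\bar x=\Phi(\bar x)$ and $g(\bar x)+W\bar x=\Psi(\bar x)$.

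If $\lambda=0$, we may take $\mu\in A$, and (3.1) at $x=x^*$ gives $0\le\nu^T\Psi(x^*)<0$. Hence $\lambda\neq0$. After rescaling we have a feasible point of (UD) with value $\Phi(\bar x)$. It is a weak maximum by Theorem 3.3. □

## 4. Necessity of cone-convexity

We begin with the convexity that admissibility always implies. For a fixed fibre $B_\lambda$ write
$$\sigma^+(v)=\max_{\beta\in B_\lambda}\beta^Tv,\qquad\sigma^-(v)=\min_{\beta\in B_\lambda}\beta^Tv .$$

**Lemma 4.1.** *Let $f$ be an admissible objective, $u,\xi\in\mathbb R^n$ and $v(t)=\nabla f(u+t\xi)\xi$. Then $\sigma^+(v(t))$ and $\sigma^-(v(t))$ are nondecreasing in $t$.*

*Proof.* Put $a(t)=\sigma^+(v(t))$. Apply (2.1) at every point of $B_\lambda$, and then Jensen's inequality. For $t<t'$ this gives
$$a(t)\le\sigma^+\Big(\frac1{t'-t}\int_t^{t'}v\Big)\le\frac1{t'-t}\int_t^{t'}a .$$
Suppose $a(t_0)>a(t')$ for some $t_0<t'$. A maximizer $t$ of the continuous function $a$ on $[t_0,t']$ then violates this inequality. So $a$ is nondecreasing. Replacing $\xi$ by $-\xi$ gives the assertion for $\sigma^-$. □

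**Theorem 4.2.** *Let $f$ be an admissible objective, $\lambda\in B$ and $b=\dim B_\lambda$.*

*(i) If $b\le1$, then $\lambda^Tf$ is convex.*

*(ii) If $b\ge2$ and $f$ is $C^2$, then $\nabla^2(\lambda^Tf)$ has at most $b-1$ negative eigenvalues at each point.*

*Proof.* (i) Write $B_\lambda=[\beta_1,\beta_2]$ and $a_i(t)=\beta_i^Tv(t)$, with $v$ as in Lemma 4.1. Both $\max(a_1,a_2)$ and $\min(a_1,a_2)$ are nondecreasing. Let $t<t'$. If $a_1-a_2$ does not have strictly opposite signs at $t$ and $t'$, then each $a_i$ equals the maximum at both points or the minimum at both points. Hence $a_i(t)\le a_i(t')$. Otherwise, split $[t,t']$ at a zero of $a_1-a_2$ and apply this to each part. So $\beta_1^Tf$ and $\beta_2^Tf$ are convex on every line, and hence so is $\lambda^Tf$.

(ii) Let $L=\operatorname{span}(B_\lambda-\lambda)$. On the unit sphere of $L$ the ratio
$$\frac{\sigma^+(v)-\lambda^Tv}{\sigma^+(v)-\sigma^-(v)}\in[0,1]\tag{4.1}$$
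attains its maximum $\theta$ at some $v_0$. Its numerator and denominator are positively homogeneous, and are unchanged when a vector of $L^\perp$ is added to $v$. Therefore
$$H(v):=(1-\theta)\sigma^+(v)+\theta\sigma^-(v)\le\lambda^Tv\qquad\text{for all }v\in\mathbb R^m,$$
with equality on $\mathbb R_+v_0+L^\perp$.

Fix $u$. The subspace $X=\{\xi:\nabla f(u)\xi\in\mathbb Rv_0+L^\perp\}$ has codimension at most $b-1$. Let $\xi\in X$, with its sign chosen so that $v(0)\in\mathbb R_+v_0+L^\perp$. By Lemma 4.1, for $t\ge0$,
$$\lambda^Tv(t)\ge H(v(t))\ge H(v(0))=\lambda^Tv(0).$$
Differentiating at $t=0$ shows that $\nabla^2(\lambda^Tf)(u)$ is positive semidefinite on $X$. □

To construct nonconvex admissible functions we must control all fibres at once, although they may vary discontinuously. The next lemma does this. We say that $\beta$ *maximizes $v$* on a set if it maximizes $\beta^Tv$ there.

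**Lemma 4.3.** *Let $O$ be a nonempty relatively open subset of $\operatorname{ext}B$, and let $\Xi\subseteq\mathbb R^h$ be nonempty and compact. Suppose that for each $\lambda\in O$ some $m\times h$ matrix $V_\lambda$ satisfies*
$$s(V_\lambda\xi|B_\lambda)>\lambda^TV_\lambda\xi\qquad\text{for all }\xi\in\Xi .$$
*Then there are an $m\times h$ matrix $V$, a point $\lambda_0\in O$, a vector $y$ with $\lambda_0^Ty<0$, and $\rho>0$ with the following property. Whenever $\operatorname{dist}(v,V\Xi)\le\rho$ and $\beta\in B$ maximizes $v$ on its own fibre, we have $\beta^Ty>0$.*

*Proof.* Let $\Gamma(\lambda,v)=s(v|B_\lambda)-\lambda^Tv\ge0$. By compactness of $B$, $\Gamma$ is upper semicontinuous in $\lambda$. In $v$ it is positively homogeneous and Lipschitz with constant $\operatorname{diam}B$. Hence the sets
$$T_V=\{\lambda\in B:\Gamma(\lambda,V\xi)\ge1\text{ for all }\xi\in\Xi\}$$
are closed, and they cover $O$ as $V$ runs through the rational matrices.

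The set $\operatorname{ext}B$ is a $G_\delta$ in $B$, so $O$ is a Baire space. Thus there are a matrix $V$ and an open set $U\subseteq\mathbb R^m$ with
$$\emptyset\ne U\cap\operatorname{ext}B\subseteq O\cap T_V .$$
Take $\lambda_0\in U\cap\operatorname{ext}B$. Being extreme, $\lambda_0$ lies outside the compact set $\operatorname{conv}(B\setminus U)$. Every affine function on $B$ has the form $\beta\mapsto\beta^Ty$. So strict separation gives $y$ with $\lambda_0^Ty<0$ and $\beta^Ty>0$ on $B\setminus U$. Choose $\rho>0$ with $\rho\operatorname{diam}B<1$.

Let $\operatorname{dist}(v,V\Xi)\le\rho$ and $\Gamma(\beta,v)=0$. Write $\beta=\sum t_i\beta_i$ as a convex combination of extreme points, with all $t_i>0$. Since $\sum t_iB_{\beta_i}\subseteq B_\beta$,
$$\sum t_i\,\Gamma(\beta_i,v)\le\Gamma(\beta,v)=0 .$$
So $\Gamma(\beta_i,v)=0$ for each $i$. On $T_V$, however, $\Gamma(\cdot,v)\ge1-\rho\operatorname{diam}B>0$. Hence no $\beta_i$ lies in $U$, and $\beta^Ty>0$. □

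**Theorem 4.4.** *Let $d=d(K,E)$.*

*(i) If $d\le1$, every admissible objective is $K$-convex.*

*(ii) Let $d\ge2$ and $h=\min\{n,d-1\}$. For every $C^2$ admissible objective $f$ and every $\lambda\in\operatorname{ext}B$, the matrix $\nabla^2(\lambda^Tf)$ has at most $h$ negative eigenvalues at each point. For some real analytic admissible objective and some $\lambda_0\in\operatorname{ext}B$, it has exactly $h$ at every point.*

*Proof.* Part (i) and the bound in (ii) follow from Theorem 4.2 by density, since both conclusions are closed conditions on $\lambda$.

Let $d\ge2$. By minimality of $d$, there is a nonempty relatively open set $O\subseteq\operatorname{ext}B$ on which $\dim B_\lambda\ge d$. For $\lambda\in O$ choose $\beta$ in the relative interior of $B_\lambda$. Let the columns of $V_\lambda$ be $h$ independent vectors of $\operatorname{span}(B_\lambda-\lambda)$ orthogonal to $\beta-\lambda$. For $\xi\ne0$ the linear form given by $V_\lambda\xi$ is not constant on $B_\lambda$, so
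$$\lambda^TV_\lambda\xi=\beta^TV_\lambda\xi<s(V_\lambda\xi|B_\lambda).$$
Apply Lemma 4.3 with $\Xi$ the unit sphere of $\mathbb R^h$. For $x\in\mathbb R^h$ define
$$f(x)=Vx+\varepsilon\sqrt{1+|x|^2}\;y,\qquad0<\varepsilon\le\rho/|y| .$$
Let $x\ne u$, $\xi=(x-u)/|x-u|$ and $\lambda\in B$. Then $|\nabla f(u)\xi-V\xi|\le\rho$. A maximizer $\beta$ of $\nabla f(u)\xi$ on $B_\lambda$ therefore has $\beta^Ty>0$, so $\beta^Tf$ is convex. Consequently
$$\beta^T[f(x)-f(u)]\ge\beta^T\nabla f(u)(x-u)\ge\lambda^T\nabla f(u)(x-u),$$
and $f$ is admissible. Since $\lambda_0^Ty<0$, the Hessian of $\lambda_0^Tf$ is negative definite everywhere. If $n>h$, let $f$ depend only on the first $h$ coordinates. □

For constraints the threshold is lower, and above it there is no restriction on the number of negative eigenvalues.

**Theorem 4.5.** *If $d(Q,F)=0$, every admissible constraint is $Q$-convex. If $d(Q,F)\ge1$, then for every $n$ there are an admissible polynomial constraint $g$ of degree four and a point $\mu_0\in\operatorname{ext}A$ such that $\nabla^2(\mu_0^Tg)(0)$ is negative definite.*

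*Proof.* When $A_\mu=\{\mu\}$, (2.2) is the gradient inequality for $\mu^Tg$. The first assertion follows by density.

Let $d(Q,F)\ge1$. For every $\mu$ in some nonempty relatively open subset of $\operatorname{ext}A$ there is $\nu\in A_\mu\setminus\{\mu\}$. Apply Lemma 4.3 to $A$ with $h=1$, $\Xi=\{1\}$ and $V_\mu=\nu-\mu$. We obtain $V\in\mathbb R^p$, $\mu_0$, $y$ and $\rho$. Scale $y$ down so that $q+y\in Q$, and put
$$g(x)=V+\varepsilon\big(|x|^2y+|x|^4q\big),\qquad T=g(u)+\nabla g(u)(x-u).$$
Direct calculation gives
$$g(x)-T=\varepsilon\big(|x-u|^2y+\Delta q\big),\qquad\Delta=(|x|^2-|u|^2)^2+2|u|^2|x-u|^2 .$$
If $|u|\ge1$, then $\Delta\ge|x-u|^2$. The same holds if $|u|\le1$ and $|x|\ge2$, because then $|x|^2-|u|^2\ge|x|+|u|$. In both cases $g(x)-T\in Q$, and (2.2) holds.

Choose $\varepsilon>0$ so small that $|T-V|\le\rho$ whenever $|u|\le1$ and $|x|\le2$. For such $x,u$ and any $\mu\in A$, a maximizer $\nu$ of $T$ on $A_\mu$ has $\nu^Ty>0$. Hence $\nu^Tg(x)\ge\nu^TT\ge\mu^TT$. So $g$ is admissible. Finally, $\nabla^2(\mu_0^Tg)(0)=2\varepsilon(\mu_0^Ty)I$ is negative definite. □

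Combining Theorems 3.3, 4.4 and 4.5 gives the main result.

**Theorem 4.6.** *Let $n\ge2$, $\delta\in\{0,1\}$, $k\in\operatorname{int}K$ and $q\in\operatorname{int}Q$.*

*(i) Every pair $(f,g)$ satisfying universal weak duality has $f$ $K$-convex if and only if $d(K,E)\le1$.*

*(ii) Every such pair has $g$ $Q$-convex if and only if $d(Q,F)=0$.*

**Remark 4.7.** Theorems 3.2 and 4.4 also give an exact theorem of Crouzeix type. $K$-pseudoconvexity of $f+Z$ for all linear $Z:\mathbb R^n\to E$ characterizes $K$-convexity of $f$ if and only if $d(K,E)\le1$. Perturbation by all linear operators is the case $E=\mathbb R^m$, where $d=0$.

## 5. Special cases

### 5.1. One support function

Let $r=l=1$, as in [15]. The only fibres are $B$ and $A$, so $d(K,E)=m-1$ and $d(Q,F)=p-1$. Thus, for $n\ge2$, convexity of $f$ is forced exactly when $m\le2$, and convexity of $g$ exactly when $p=1$.

For $m\ge3$ and a $C^2$ admissible objective $f$, the Hessian of every $\lambda^Tf$, $\lambda\in K^+$, has at most $m-2$ negative eigenvalues. This bound is attained for every cone when $n\ge m-2$. We now determine which scalarizations must be convex.

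**Theorem 5.1.** *Let $r=1$ and $m\ge3$. Put $\Lambda=\mathbb R_+\bar\lambda$ if $B$ is centrally symmetric about a point $\bar\lambda$, and $\Lambda=\{0\}$ otherwise. Then $\lambda^Tf$ is convex for every $\lambda\in\Lambda$ and every admissible objective $f$. Moreover, there is a single $C^\infty$ admissible objective $f$ such that $\lambda^Tf$ is nonconvex for every $\lambda\in\mathbb R^m\setminus\Lambda$.*

*Proof.* If $B$ is symmetric about $\bar\lambda$, then $2\bar\lambda^Tv=\sigma^+(v)+\sigma^-(v)$. So $\bar\lambda^Tf$ is convex by Lemma 4.1. We construct the required objective in three steps.

*Step 1.* At almost every $v$ both $\sigma^+$ and $\sigma^-$ are differentiable. Their gradients $\beta^+$ and $\beta^-$ are then the unique maximizer and minimizer of $v$ on $B$. We claim that for each $\lambda\notin\Lambda$ there is such a $v$ with $\lambda\notin\operatorname{cone}\{\beta^+,\beta^-\}$. This is a form of Hammer's characterization of centres by diameters [11], and we include a proof.

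If the claim fails for $\lambda$, we may rescale so that $\lambda\in B$. Then $\lambda\in[\beta^+,\beta^-]$ for almost every $v$. Let $\theta(v)$ be the ratio (4.1). It is locally Lipschitz on $\mathbb R^m\setminus\mathbb Rk$, which is connected because $m\ge3$. Almost everywhere $\lambda=(1-\theta)\beta^++\theta\beta^-$, so
$$\nabla\theta=\frac{\beta^+-\lambda-\theta(\beta^+-\beta^-)}{\sigma^+-\sigma^-}=0 .$$
Hence $\theta$ is constant. Since $\theta(-v)=1-\theta(v)$, the constant is $1/2$. Thus $B-\lambda$ has an even support function, which contradicts $\lambda\notin\Lambda$.

*Step 2.* For $\lambda$ and $v$ as in the claim, separation gives $y$ with $\lambda^Ty<0\le(\beta^\pm)^Ty$. Adding a small positive multiple of $k$ to $y$ makes the last inequalities strict. As $v'\to v$, the maximizers and minimizers of $v'$ on $B$ tend to $\beta^+$ and $\beta^-$. After scaling down first $v$ and then $y$, we therefore have $|v|,|y|\le1$ and
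$$\beta^Ty>0\quad\text{whenever }|t|\le1\text{ and }\beta\text{ maximizes or minimizes }v+ty\text{ on }B.\tag{5.1}$$
By Lindelöf's theorem there are such pairs $(v_i,y_i)$, $i\in\mathbb Z$, for which the open half-spaces $\{\lambda:\lambda^Ty_i<0\}$ cover $\mathbb R^m\setminus\Lambda$.

*Step 3.* It suffices to treat $n=1$, since $f$ may depend on one coordinate only. Let $I_i=[i-\frac13,i+\frac13]$. Using translates of one cut-off function, choose a smooth $w:\mathbb R\to\mathbb R^m$ with bounded derivative such that $w(t)=v_i+(t-i)y_i$ on $I_i$. Let $L_0$ bound $|\beta^Tw'(t)|$ for all $\beta\in B$ and all $t$. For $M>0$ define $f$, up to a constant, by
$$f'(t)=w(t)+M\Big(\int_0^t\sin^2\pi\tau\,d\tau\Big)k .$$
Since $f''(i)=y_i$, no $\lambda^Tf$ with $\lambda\notin\Lambda$ is convex. It remains to verify (2.1) for $x\ne u$.

Suppose $x$ and $u$ lie in the same $I_i$. A maximizer $\beta$ of $f'(u)(x-u)$ on $B$ maximizes or minimizes $w(u)$. By (5.1), $\beta^Tf$ is convex on $I_i$, and (2.1) follows.

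For the remaining pairs consider
$$J(x,u)=\int_0^1(1-\tau)\sin^2\!\big(\pi(u+\tau(x-u))\big)\,d\tau .$$
This function is continuous and invariant under simultaneous integer shifts of $x$ and $u$. It tends uniformly to $1/4$ as $|x-u|\to\infty$, and it vanishes only when $x=u\in\mathbb Z$. Hence $J\ge c>0$ on the remaining pairs. By Taylor's formula, for all $\beta\in B$,
$$\beta^T[f(x)-f(u)-f'(u)(x-u)]\ge(x-u)^2(Mc-L_0/2).$$
Taking $M\ge L_0/(2c)$ gives (2.1). □

A simplex of dimension at least two has no centre of symmetry. So for three or more objectives in the Pareto order, Theorems 3.3 and 3.4 apply to some objectives that have no nonzero convex scalarization at all.

**Corollary 5.2.** *Let $r=1$ and $m\ge3$. The following are equivalent.*

*(a) For every $k\in\operatorname{int}K$, each admissible objective has a convex scalarization $\lambda^Tf$ with $\lambda\ne0$.*

*(b) $K$ is a cone over an ellipsoid.*

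*Proof.* As $k$ varies, $B$ runs through the bounded hyperplane sections of $K^+$ with more than one point. Jerónimo-Castro and McAllister [9] proved that a closed pointed convex cone is a cone over an ellipsoid if and only if all its bounded hyperplane sections are centrally symmetric. Such cones are preserved under taking duals, so Theorem 5.1 gives the result. □

### 5.2. The least number of support functions

For $j=0,1$, let $r_j(K)$ be the least dimension of a subspace $E$ that meets $\operatorname{int}K$ and has $d(K,E)\le j$. Such a subspace has a basis in $\operatorname{int}K$. By Theorem 4.6, for $n\ge2$ the least number of support functions that can force convexity is $r_1(K)$ for the objective and $r_0(Q)$ for the constraint.

Let $\mathbb L^N=\{(t,y)\in\mathbb R\times\mathbb R^{N-1}:|y|\le t\}$, and let $\mathbb S^N_+$ be the cone of real positive semidefinite matrices of order $N$. Consider a finite product $K\subseteq\mathbb R^m$ of blocks $K_i$, each equal to $\mathbb R_+$, $\mathbb L^N$ or $\mathbb S^N_+$ for some $N\ge3$. Then $K^+=K$. The extreme rays of $K_i$ form a compact connected manifold of dimension $\kappa_i=0$, $N-2$ or $N-1$, respectively. Put $\kappa=\max_i\kappa_i$.

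**Theorem 5.3.** *For these cones the least numbers are as follows.*

| $K$ | objective: $r_1(K)$ | constraint: $r_0(K)$ |
|---|---|---|
| $\mathbb R^m_+$ | $\min\{\lceil m/2\rceil,3\}$ | $\min\{m,3\}$ |
| $\mathbb L^N$, $N\ge3$ | $N-1$ | $N$ |
| $\mathbb S^N_+$, $N\ge3$ | $N+1$ | $N+1$ |
| two or more blocks, $\kappa\ge1$ | $\kappa+2$ | $\kappa+3$ |

As a statement about fibres, the entry $r_0(\mathbb S^N_+)$ is the real analogue of known results in quantum tomography. The first-row map used below is due to Flammia *et al.* [16], and its Schur complement analysis to Baldwin *et al.* [2]. The lifting to a paraboloid is the familiar one from [6]. For the topological tools see [3].

*Proof.* We describe $E$ as the row space of a linear map $\pi$. The fibres are then the sets $K\cap\pi^{-1}(\pi\lambda)$.

*Upper bounds for single blocks and small orthants.* Fibres have dimension at most $m-\dim E$. Hence $r_0\le m$ and $r_1\le\max\{m-1,1\}$. The map $\pi\lambda=(\lambda_1+\lambda_2,\lambda_3+\lambda_4)$ gives $r_1(\mathbb R^4_+)\le2$.

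For $N\ge2$ define
$$\alpha_N(X)=(t,y),\qquad t=\operatorname{tr}X,\quad y=(2X_{11}-\operatorname{tr}X,\,2X_{12},\dots,2X_{1N}).$$
We have $t^2-|y|^2=4\sum_{i\ge2}(X_{11}X_{ii}-X_{1i}^2)$. So $\alpha_N$ maps $\mathbb S^N_+$ into $\mathbb L^{N+1}$, and matrices of rank one to its boundary.

Suppose $\xi_1\ne0$, $X\in\mathbb S^N_+$ and $\alpha_N(X)=\alpha_N(\xi\xi^T)$. Then $X$ and $\xi\xi^T$ have the same first row and the same trace. By the Schur complement, $X-\xi\xi^T$ is positive semidefinite. It has trace zero, so $X=\xi\xi^T$. Thus $r_0(\mathbb S^N_+)\le N+1$.

*Upper bounds for products.* Fix an integer $h\ge\max\{\kappa,1\}$. Send the component $\lambda_i\in K_i$ linearly to $(t_i,y_i,\tau_i)\in\mathbb L^{h+1}\times\mathbb R_+$ as follows.

(a) If $\kappa_i<h$, put $\tau_i=0$. According to the type of the block, let $(t_i,y_i)$ be $(\lambda_i,\lambda_i)$, $\lambda_i$ or $\alpha_N(\lambda_i)$, padded with zeros.

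(b) If $K_i=\mathbb L^{h+2}$, put $\tau_i=0$ and obtain $(t_i,y_i)$ by deleting the last coordinate.

(c) If $K_i=\mathbb S^{h+1}_+$, obtain $(t_i,y_i)$ by applying $\alpha_h$ to the leading $h\times h$ submatrix, and let $\tau_i$ be the last diagonal entry.

Choose points $c_i\in\mathbb R^h$ at mutual distances greater than $2$. Write $\hat a=(1,a,|a|^2)\in\mathbb R^{h+2}$ for $a\in\mathbb R^h$, and define
$$\pi\lambda=\sum_i\Big[(t_i+\tau_i)\,\hat c_i+(0,\;y_i,\;2c_i^Ty_i+t_i)\Big].$$
The first coordinate of $\pi$ is positive on $K\setminus\{0\}$, so $E$ meets $\operatorname{int}K$. The $i$-th summand determines $(t_i,y_i,\tau_i)$. It equals $\tau_i\hat c_i$ plus a nonnegative combination of vectors $\hat a$ with $|a-c_i|=1$.

Let $\lambda$ generate an extreme ray in block $i$. If the block is semidefinite, assume $\lambda=\xi\xi^T$ with $\xi_1\ne0$. Such rays are dense. In cases (a) and (b) put
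$$P(a)=|a-c_i|^2-1.$$
In case (c) we have $y_i=t_i\omega$ at $\lambda$, with $|\omega|=1$, and we put
$$P(a)=|a-c_i|^2-\omega^T(a-c_i).$$
In each case $P(a)=\varphi(\hat a)$ for a linear form $\varphi$. Since $P(a)>0$ for $|a-c_i|>1$, the form $\varphi\circ\pi$ is positive at the nonzero points of all other blocks. On block $i$ it is zero in cases (a) and (b), and equals $t_i-\omega^Ty_i\ge0$ in case (c). It vanishes at $\lambda$. Hence the fibre of $\lambda$ lies in block $i$.

In case (a) the fibre is therefore a point. In case (b) only the last coordinate can vary. In case (c) the last diagonal entry is fixed, and the leading submatrix must be $\xi'\xi'^T$, where $\xi'=(\xi_1,\dots,\xi_h)^T$. Semidefiniteness then makes the rest of the last column a multiple of $\xi'$. So in cases (b) and (c) the fibre has dimension at most one.

Taking $h=\kappa+1$ gives $r_1\le r_0\le\kappa+3$. If $\kappa\ge1$, taking $h=\kappa$ gives $r_1\le\kappa+2$. This proves all the upper bounds.

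*Lower bounds.* Let $j\in\{0,1\}$, $d(K,E)\le j$ and $r=\dim E<m-j$. The convex set $\pi(B)$ has dimension $r-1$. Let $\Sigma$ be its relative boundary. A fibre over a relative interior point of $\pi(B)$ meets $\operatorname{int}K$, so it has dimension $m-r>j$. By density and continuity,
$$\pi(\operatorname{ext}B)\subseteq\Sigma .\tag{5.2}$$
In particular $r\ge2$, and $\Sigma$ is homeomorphic to a sphere of dimension $r-2$.

For the orthant with $r=2$, the set $\Sigma$ has two points. The fibre over each contains at most $j+1$ vertices, so $m\le2j+2$. Allowing also for the case $r\ge m-j$, we see that one direction requires $m\le j+1$ and two directions require $m\le2j+2$. This proves the first row of the table.

Now let $\kappa\ge1$. Let $\mathcal M\subseteq\operatorname{ext}B$ be the manifold belonging to a block with $\kappa_i=\kappa$; it is open in $\operatorname{ext}B$. The differential of $\pi|_{\mathcal M}$ attains its largest rank on a nonempty open set. This set contains a point $\lambda_0$ with $\dim B_{\lambda_0}\le j$. The fibre $B_{\lambda_0}$ contains at most two extreme points of $B$, so the constant rank theorem shows that the rank is $\kappa$. Thus $\pi$ maps a neighbourhood of $\lambda_0$ in $\mathcal M$ injectively into $\Sigma$. Invariance of domain gives $\kappa\le r-2$. We conclude that
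$$r_j(K)\ge\min\{m-j,\ \kappa+2\}.$$
This proves every remaining entry except $r_0$ in the last row.

For that entry, suppose $j=0$ and $r=\kappa+2$. Since there are at least two blocks, $m\ge\kappa+3$, and (5.2) applies. Now $\pi:\mathcal M\to\Sigma$ is a continuous map between closed connected manifolds of dimension $\kappa$. The point $\pi\lambda_0$ has exactly one preimage, near which $\pi$ is a homeomorphism onto an open set. Hence $\pi|_{\mathcal M}$ has degree one modulo $2$, and is therefore surjective.

By (5.2), every extreme point of another block then shares its fibre with a point of $\mathcal M$. Those extreme points form a nonempty open subset of $\operatorname{ext}B$, which contradicts $d(K,E)=0$. □

**Example 5.4.** Let $K=\mathbb R^m_+$ and
$$k^1=(1,\dots,1)^T,\qquad k^2=(1,2,\dots,m)^T,\qquad k^3=(1,4,\dots,m^2)^T.$$
A probability vector on $\{1,\dots,m\}$ with mean $i$ and second moment $i^2$ is concentrated at $i$, so $d(K,E)=0$. For $n\ge2$, universal weak duality with these three support functions therefore forces all $m$ objectives to be convex. For $m\ge5$, no two directions have this effect.

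## 6. Conclusions

For problems in at least two variables, with directions summing to interior points of the cones, inequalities (2.1) and (2.2) describe exactly the data for which the unified dual satisfies weak duality for all support functions. They reduce to cone-convexity exactly when $d(K,E)\le1$ and $d(Q,F)=0$. For the problem of [15] with $q\in\operatorname{int}Q$, this means at most two objectives and a single scalar constraint. In all higher dimensions, weak duality, and strong duality under Slater's condition, hold for a strictly larger class of data. For products of orthants, second-order cones and real semidefinite cones, $\kappa+3$ suitably directed support functions always force convexity, however many blocks there are.
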